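\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vp}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}

\title{Stabilisation of the complex double integrator with a non monotone
saturation: the critical exponent $1/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex double integrator is the controllable single-input system
$\dot x=Ax+B\sigma(u)$ on $\R^4$ in which $A$ has a pair of double non zero
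imaginary eigenvalues. Chitour stabilised it globally by a linear feedback for
saturations $\sigma$ that are non decreasing and concave on $\R_+$. We drop
these two assumptions and ask how fast $\sigma$ must approach its limit. Let
$\sigma$ be odd, globally Lipschitz and positive on $(0,\infty)$, with
$\sigma'(0)>0$ and $\sigma(\xi)=\sigma_\infty+O(\xi^{-\alpha})$ at $+\infty$,
where $\sigma_\infty>0$. We prove that a globally stabilising linear feedback
exists for every such $\sigma$ if and only if $\alpha>1/6$. None exists for
certain arbitrarily small smooth perturbations of $\tanh$. Chitour's low gain
feedback works, for every such $\sigma$, at all sufficiently small gains if and
only if $\alpha\geq1/4$. For $1/6<\alpha<1/4$, it works on a set of gains which
has density one at zero but can be nowhere dense.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is concerned with controllable systems
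\begin{equation}\label{eq:sys}
\dot x=Ax+B\sigma(u),\qquad x\in\R^d,\ u\in\R,
\end{equation}
where $\sigma$ is a saturation function, and with feedbacks that make the origin
globally asymptotically stable (GAS). When $A$ has no eigenvalue with positive
real part, non linear feedbacks achieve this \cite{Teel,SSY}. Linear feedbacks
fail for chains of three or more integrators \cite{Fuller,SY}. They succeed for
neutrally stable $A$ \cite{LCS} and for the double integrator; see \cite{TB} for
systems containing the latter. In these two basic cases the shape of $\sigma$
plays no role: LaSalle's principle applies to every saturation function,
monotone or not.

Chitour \cite{Chitour} settled the next case, the complex double integrator
$(CDI)$, for which $A$ has characteristic polynomial $(s^2+\omega^2)^2$ with
$\omega>0$. He proved that an explicit feedback $K_\vp$ is stabilising for all
small $\vp$, provided that $\sigma$ is non decreasing and concave on $\R_+$. He
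notes that this hypothesis is not part of the usual definition of a saturation.
His proof compares the closed loop with an averaged system $(T_0)$, and $(T_0)$
is GAS without the hypothesis. It is therefore natural to ask whether the
hypothesis can simply be removed. To our knowledge, this has not been studied.

We show that it cannot, and we find the rate of convergence of $\sigma$ at
infinity that can replace it. If
$\sigma(\xi)=\sigma_\infty+O(\xi^{-\alpha})$ with $\alpha>1/6$, a stabilising
linear feedback exists. On the other hand, adding suitable smooth ripples of size
$o(\xi^{-1/6})$ to $\tanh$, or to the standard saturation, defeats all linear
feedbacks at once. A second exponent, $1/4$, decides whether $K_\vp$ is
guaranteed to work for \emph{all} small $\vp$.

The two exponents have the following heuristic explanation. During a large
excursion, $u$ oscillates with an amplitude that first grows at some speed
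$h\gg1$, and the excursion lasts a time of order $h$. The feedback reduces $h$ by
only $O(1)$ per excursion. The $n$th peak of $|u|$ has height $\xi\approx hn$,
and $|u|$ stays within $h$ of it for a time $n^{-1/2}$. A ripple of size
$n^{-1/2}$ that is in phase with $n$ peaks can thus offset the damping. For one
given feedback one may take $n\approx h$, so that
$n^{-1/2}\approx\xi^{-1/4}$. The heights of the first $h^{1/2}$ peaks hardly
depend on the feedback, and $n\approx h^{1/2}$ gives $\xi^{-1/6}$. The hardest
point is to prove that smaller ripples resonate with few feedbacks, whatever the
initial condition. In suitable coordinates, large excursions follow straight
lines whose slope is determined by the gain, and the required bound is a Kakeya
maximal estimate.

The feedback $K_\vp$, the modified saturation $S$, the system $(T_0)$ and the use
of time intervals proportional to the velocity come from \cite{Chitour}. The idea
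of creating a resonance by modifying a nonlinearity on a sequence of remote
intervals goes back to Littlewood's work on forced oscillators
\cite{Littlewood}, see also \cite{Levi}. The overlap argument for tubes is
C\'ordoba's \cite{Cordoba}.

Our positive result does not contain that of \cite{Chitour}, where $\sigma$ may
converge arbitrarily slowly. We expect, but do not prove, that the same two
exponents apply to the distance from $\sigma$ to a non decreasing saturation.

\section{Notations and statements of the main results}
We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. For a function $f$ on a compact
interval $J$, $\Delta_Jf$ is its increment over $J$ and
$\osc_Jf=\max_Jf-\min_Jf$.

\begin{definition}[Saturation function]
A \emph{saturation function} is a map $\sigma:\R\to\R$ such that
\begin{description}
\item[$(s1)$] $\sigma$ is odd and globally Lipschitz;
\item[$(s2)$] $\sigma>0$ on $(0,\infty)$, and both $\sigma'(0)$ and
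$\sigma_\infty=\lim_{\xi\to+\infty}\sigma(\xi)$ exist in $(0,\infty)$.
\end{description}
For $\alpha>0$, $\cS_\alpha$ is the set of saturation functions with
$\sigma(\xi)=\sigma_\infty+O(\xi^{-\alpha})$ as $\xi\to+\infty$.
\end{definition}
These are the conditions of \cite{Chitour} without its monotonicity and concavity
condition $(s3)$. The functions $\tanh$, $\arctan$ and $\xi/\max(1,|\xi|)$ belong
to $\cS_1$.

\begin{definition}[Stabilising linear feedback]
A linear feedback $u=K^Tx$ is \emph{stabilising} if the origin is GAS for the
corresponding closed loop system.
\end{definition}

Controllable single-input pairs with the same characteristic polynomial are
similar. After rescaling time and dividing $\sigma$ by $\sigma_\infty$, we may
therefore assume that $\sigma_\infty=1$ and write the complex double integrator as
\[
(CDI)\qquad \dot x_1=ix_1+x_2,\qquad \dot x_2=ix_2-\sigma(u),\qquad
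(x_1,x_2)\in\C^2 .
\]
The linear feedbacks are $u=\re(ax_1+cx_2)$ with $(a,c)\in\C^2$. We denote by
$K_\vp$ the feedback $(a,c)=(\vp^2,\vp)$. Up to a constant factor in $\vp$, it is
the one used in \cite{Chitour}.

\begin{theorem}\label{th:pos}
Consider $(CDI)$ with $\sigma\in\cS_\alpha$.
\begin{description}
\item[$(i)$] If $\alpha\geq1/4$, then $K_\vp$ is stabilising for all sufficiently
small $\vp>0$.
\item[$(ii)$] If $\alpha>1/6$, then $K_\vp$ is stabilising for all $\vp$ in a
measurable set $\mathcal E$ such that $|\mathcal E\cap(0,t)|/t\to1$ as $t\to0$.
\end{description}
\end{theorem}

\begin{theorem}\label{th:neg}
Let $\sigma_0\in\cS_1$, $k\geq1$ and $\eta>0$. Each of the two properties below
holds for some saturation function $\sigma$ such that $\sigma-\sigma_0$ is
$C^\infty$, vanishes on $[-1/\eta,1/\eta]$ and has $C^k$ norm at most $\eta$.
\begin{description}
\item[$(i)$] $\sigma-\sigma_0=O(\xi^{-1/4}\log\xi)$ at $+\infty$ and, for all
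$\vp$ in an open dense subset of $(0,\infty)$, $(CDI)$ with the feedback $K_\vp$
has a non trivial periodic trajectory.
\item[$(ii)$] $\sigma-\sigma_0=o(\xi^{-1/6})$ at $+\infty$ and $(CDI)$ has no
stabilising linear feedback.
\end{description}
\end{theorem}

\begin{corollary}
$(CDI)$ has a stabilising linear feedback for every $\sigma\in\cS_\alpha$ if and
only if $\alpha>1/6$. Every $\sigma\in\cS_\alpha$ admits an $\vp_0>0$ such that
all $K_\vp$ with $0<\vp<\vp_0$ are stabilising if and only if $\alpha\geq1/4$.
\end{corollary}

\section{Proof of Theorem~\ref{th:pos}}\label{se:pos}
\subsection{The closed loop over a half-turn}\label{ss:half}
The formulas of this subsection serve for both theorems, so we allow any
$a\neq0$ and $c=c_1+ic_2$. In the variables $Z=ax_1+cx_2$ and $W=ax_2$, the closed
loop is
\begin{equation}\label{eq:ZW}
\dot Z=iZ+W-c\sigma(u),\qquad \dot W=iW-a\sigma(u),\qquad u=\re Z.
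\end{equation}
Let $\Sigma(\xi)=\int_0^\xi\sigma$. Then
\begin{equation}\label{eq:id}
\begin{aligned}
\tfrac{d}{dt}(\bar ZW)&=|W|^2-\sigma(u)(\bar cW+a\bar Z),\\
\tfrac{d}{dt}\Sigma(u)&=\sigma(u)\big(\re W-\im Z-c_1\sigma(u)\big).
\end{aligned}
\end{equation}
In a rotating frame $(z,w)=e^{-i(t+\phi)}(Z,W)$, with $\phi$ constant, one has
\begin{equation}\label{eq:rot}
\dot z=w-c\,e^{-i(t+\phi)}\sigma(u),\qquad \dot w=-a\,e^{-i(t+\phi)}\sigma(u).
\end{equation}

Assume now that $a>0$. Where $Z\neq0$, write $Z=re^{i\psi}$,
$W=(P+iQ)e^{i\psi}$ and $\nu=\dot\psi-1$. Then
\begin{equation}\label{eq:polar}
\begin{gathered}
\dot r=P-\sigma(u)\re(ce^{-i\psi}),\qquad
r\nu=Q-\sigma(u)\im(ce^{-i\psi}),\\
\dot P+i\dot Q=-i\nu(P+iQ)-a\sigma(u)e^{-i\psi}.
\end{gathered}
\end{equation}
We use the angular momentum $L=\im(\bar ZW)=rQ$ and a corrected version $H$,
whose derivative follows from \eqref{eq:id}:
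\begin{equation}\label{eq:H}
H=L+\frac{a+c_2}{2a}|W|^2+a\Sigma(u),\qquad
\dot H=-c_1\sigma(u)\big(\im W+a\sigma(u)\big).
\end{equation}
The modified saturation of \cite{Chitour} and its primitive are
\begin{equation}\label{eq:S}
S(r)=\frac1\pi\int_{-\pi/2}^{\pi/2}\sigma(r\cos s)\cos s\,ds,\qquad
\Phi(r)=\int_0^rS.
\end{equation}
One has $S>0$ on $(0,\infty)$, $S'(0)=\sigma'(0)/2$ and $S(\infty)=2/\pi$. The
next lemma is proved in the Appendix.

\begin{lemma}\label{le:S}
Suppose that $|\sigma(\xi)-1|\leq M\xi^{-\alpha}$ for all $\xi>0$, where
$0<\alpha\leq1/4$. The following hold with absolute constants.
\begin{description}
\item[$(a)$] For $0<r\leq r'$,
$|S(r')-S(r)|=O\big(Mr^{-\alpha-1/2}(r'-r)^{1/2}\big)$.
\item[$(b)$] If $\varrho\in C^1([-\frac\pi2,\frac\pi2])$, $\varrho(0)=r>0$ and
$|\varrho'|\leq\eta r$ with $0<\eta\leq1/100$, then
\[
\int_{-\pi/2}^{\pi/2}\sigma(\varrho(s)\cos s)e^{\pm is}ds
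=\pi S(r)+O\big(Mr^{-\alpha}\eta\log(1/\eta)\big).
\]
\end{description}
\end{lemma}

Let $h>0$, and consider a time interval on which $|W|+|c|=O(h)$ and $r/h$ exceeds
a sufficiently large constant. There $|\nu|\leq1/2$ and $dr/d\psi=O(h)$. A
\emph{half-turn} is a subinterval $I_m$ on which $\psi$ runs through
$[m\pi-\frac\pi2,m\pi+\frac\pi2]$. Let $t_m$ be the time at which $\psi=m\pi$.
We write $r_m,P_m,\dots$ for values at $t_m$, and we set
\[
e_m=Mr_m^{-\alpha}\frac h{r_m}\log\frac{r_m}h+\int_{I_m}|\nu|\,dt+\frac ah .
\]
By \eqref{eq:polar}, $|I_m|=\pi+O(e_m)$ and $P+iQ=P_m+iQ_m+O(he_m)$ on $I_m$.
Since $\sigma$ is odd, Lemma~\ref{le:S}$(b)$ with $s=\psi-m\pi$ gives the first of
the following formulas, and the other two follow from it:
\begin{align}
\int_{I_m}\sigma(u)e^{\pm i\psi}dt&=\pi S(r_m)+O(e_m),\label{eq:h1}\\
\int_{I_m}\sigma(u)W\,dt&=\pi S(r_m)(P_m+iQ_m)+O(he_m),\label{eq:h2}\\
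\Delta_{I_m}H&=-c_1\big(\pi S(r_m)L_m/r_m+O(he_m)\big).\label{eq:h3}
\end{align}
The implied constants depend on $\sigma$ only through $\sup|\sigma|$.

\subsection{Bounded sets and the limit $\vp\to0$}
For the rest of Section~\ref{se:pos}, $(a,c)=(\vp^2,\vp)$ with $\vp$ small,
$\phi=0$, and constants depend only on $\sigma$ and $\alpha$. As the classes
$\cS_\alpha$ are nested, we assume $1/6<\alpha\leq1/4$. We set
\[
\beta=\alpha-\frac16,\qquad E=\frac{|W|^2}{2\vp^2}+\Phi(r).
\]

\begin{lemma}\label{le:local}
Let $E_0>0$. For $\vp$ small enough, the origin is locally asymptotically stable
for \eqref{eq:ZW} and attracts every point of $\{E\leq E_0\}$.
\end{lemma}
\begin{proof}
With $y=w/\vp$ and the time $s=\vp t$, \eqref{eq:rot} becomes
\[
(T_\vp)\qquad z'=y-f_\vp(s,z),\qquad y'=-f_\vp(s,z),
\]
where $f_\vp(s,z)=e^{-is/\vp}\sigma(\re(e^{is/\vp}z))$. Replacing $f_\vp$ by its
mean $S(|z|)z/|z|$ gives a system $(T_0)$ along which $E'=-S(|z|)^2$. By LaSalle's
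principle $(T_0)$ is GAS, and its linearisation at the origin is Hurwitz. Fix a
ball centred at the origin and containing $\{E\leq E_0\}$. There is then a time
$T$ such that all solutions $X=(z,y)$ of $(T_0)$ starting in this ball satisfy
$|X(T)|\leq|X(0)|/4$.

The field $f_\vp$ is uniformly Lipschitz in $z$ and vanishes at $z=0$. Freezing
$X$ on each period and applying Gronwall's lemma, we see that the solution
$X_\vp$ of $(T_\vp)$ with the same initial value satisfies
$|X_\vp-X|\leq C_T\vp|X(0)|$ on $[0,T]$. Hence $|X_\vp(T)|\leq|X(0)|/2$ for small
$\vp$. This estimate can be iterated, because \eqref{eq:ZW} is autonomous and the
rotating frame preserves norms.
\end{proof}

\subsection{Study of the closed loop at large energy}
Let $R$ be a power of two and set
\[
h=\vp R,\qquad N=R/\vp,\qquad\text{so that }hN=R^2,\quad h/N=\vp^2 .
\]
A \emph{window of size $R$} is a trajectory on $J=[0,\delta N]$ with
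$R^2\leq E(0)<4R^2$, where $\delta\in(0,1)$ is fixed in the next lemma. By
\eqref{eq:rot}, $W=O(h)$ and $r=O(R^2)$ on $J$. Let $r_*$ be the minimum of $r$ on
$J$, attained at $t_*$. With each half-turn we associate the quadrature error
\[
D_m=\int_{I_m}\big(S(r)-S(r_m)\big)\dot r\,dt .
\]
By Lemma~\ref{le:S}$(a)$,
\begin{equation}\label{eq:Dm}
D_m=O\Big(r_m^{-\alpha-1/2}\max_{I_m}|\dot r|^{3/2}\Big).
\end{equation}

\begin{lemma}\label{le:window}
There are $\delta,\gamma,R_0>0$ such that, for small $\vp$, every window of size
$R\geq R_0$ has the following properties.
\begin{description}
\item[$(a)$] $r(t)\asymp r_*+h|t-t_*|$ on $J$.
\item[$(b)$] Up to a set of measure $O(1)$, $J$ is a union of half-turns, and
$\sum e_m=O(1+h^{-\alpha})$.
\item[$(c)$] $\Delta_JE\leq-\gamma R+\sum D_m$ and $\osc_JE=O(R+\sum|D_m|)$.
\item[$(d)$] $\sum_{|t_m-t_*|\leq n}|D_m|=O(h^{1-\alpha}n^{1/2-\alpha})$ for
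$n\geq1$. In particular, $\sum|D_m|=O(\vp^{1/2}R^{3/2-2\alpha})$.
\end{description}
\end{lemma}
\begin{proof}
$(a)$ The upper bound is clear. If $|W(0)|\geq h$, then
$\dot z=w(0)+O(\delta h+h/R)$. For $\delta$ small and $R_0$ large, this gives
$2r(t)\geq|z(t)-z(t_*)|\geq h|t-t_*|/2$. If $|W(0)|<h$, then
$\Phi(r(0))\geq R^2/2$ and $r$ varies by $O(\delta R^2)$. Hence $r\asymp hN$ on
$J$ for small $\delta$.

$(b)$ By $(a)$, Subsection~\ref{ss:half} applies once $|t-t_*|$ exceeds a
constant. We discard the other times and the incomplete half-turns. The first and
third terms of $e_m$ sum to $O(h^{-\alpha})$ and $O(1)$. Next, $L(t_*)=O(hr_*)$,
and $\dot L=O(\vp h+\vp^2r)$ by \eqref{eq:id}. With $(a)$, this yields
\[
L=O\Big(hr_*+\vp r+\frac{r^2}N\Big),\qquad
\nu=O\Big(\frac{hr_*}{r^2}+\frac\vp r+\frac1N\Big).
\]
Thus $\sum\int_{I_m}|\nu|=O(1+\vp h^{-1}\log N)$. Finally,
$\vp\log N=O(\vp N^\alpha)=O(h^{1-\alpha})$.

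$(c)$ One has $\dot E=-\sigma(u)\re W+S(r)\dot r$, which is $O(h)$. By
\eqref{eq:polar} and \eqref{eq:h1},
$\Delta_{I_m}r=\pi P_m-\pi\vp S(r_m)+O(he_m)$. Together with \eqref{eq:h2}, this
gives
\[
\Delta_{I_m}E=-\pi\vp S(r_m)^2+D_m+O(he_m).
\]
The error terms and the discarded times contribute
$O(h+h^{1-\alpha})=O(\vp^{3/4}R)$. By $(a)$, a number $\asymp N$ of half-turns
have $r_m\asymp R^2$, and hence $S(r_m)\geq1/2$. So $\vp\sum S(r_m)^2\asymp R$,
and $(c)$ follows.

$(d)$ This follows from $(a)$, \eqref{eq:Dm} and $\dot r=O(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}$(i)$]
For $\alpha=1/4$ we have $\sum|D_m|=O(\vp^{1/2}R)$. For small $\vp$, each window
of size $R\geq R_0$ therefore lowers $E$ by at least $\gamma R/2$. Every
trajectory reaches $\{E\leq4R_0^2\}$, and Lemma~\ref{le:local} applies.
\end{proof}

For any $\alpha\in(1/6,1/4]$ and $R\leq\vp^{-3}$, Lemma~\ref{le:window}$(d)$ gives
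$\sum|D_m|=O(\vp^{6\beta}R)$. The same argument shows that, for small $\vp$,
\begin{equation}\label{eq:basin}
\text{a trajectory tends to $0$ if $E(0)<4R^2$ for a power of two }R\leq\vp^{-3}.
\end{equation}
From now on $R>\vp^{-3}$. Then $R^{2/3}\leq h\leq R\leq N\leq R^{4/3}$, and
Lemma~\ref{le:window} gives
\begin{equation}\label{eq:oscE}
\sum e_m=O(1),\qquad \osc_JE=O(\vp^{1/2}R^{7/6})=O(h^{5/6}N^{1/3}).
\end{equation}
We first show that a large angular momentum always decreases.

\begin{lemma}\label{le:H}
There is $C_1\geq1$ such that $\widetilde H=|H|/(C_1\vp^2)$ has the following
properties on every window of size $R>\vp^{-3}$, for small $\vp$. First,
$\osc_J\widetilde H\leq(\widetilde H(0)+R^2)/10$. Second, if
$\widetilde H(0)\geq R^2/2$, then $\Delta_J\widetilde H\leq-R/C_1$.
\end{lemma}
\begin{proof}
On $J$ we have $L=H+O(h^2)$ and $\dot H=O(\vp h)$. By \eqref{eq:h3},
\[
H(t)-H(0)=-\pi\vp\sum_{t_m\leq t}\frac{S(r_m)}{r_m}L_m+O(\vp h).
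\]
Lemma~\ref{le:window}$(a)$ gives $\sum1/r_m=O(h^{-1}\log N)$. Hence
$\osc_JH=O(R^{-1}\log R)(\max_J|H|+h^2)$, which implies the first claim.

Suppose that $|H(0)|\geq C_1h^2/2$ with $C_1$ large. Then $H$ and $L$ keep the
sign of $H(0)$, and $|L|\geq C_1h^2/4$. As in the proof of
Lemma~\ref{le:window}$(c)$, $\sum S(r_m)/r_m$ is at least a constant multiple of
$N/R^2=1/h$. Thus $\Delta_J|H|\leq-\vp h$ if $C_1$ is large enough.
\end{proof}

We call a window \emph{radial} if $\widetilde H(0)\leq8R^2$. In that case
$L=O(h^2)$ on $J$. The central estimate is the following. Its point is that one
function bounds all initial conditions simultaneously.

\begin{proposition}\label{prop:key}
Let $\vp_1$ be small and let $R>(2\vp_1)^{-3}$ be a power of two. There is a
measurable function $\mathcal D_R\geq0$ on $[\vp_1,2\vp_1]$, with mean value
$O(R^{1-\beta}\log^3R)$, such that $|\sum D_m|\leq\mathcal D_R(\vp)$ for every
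$\vp\in[\vp_1,2\vp_1]$ with $R>\vp^{-3}$ and every radial window of size $R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:pos}$(ii)$]
Remove from $[\vp_1,2\vp_1]$ those $\vp$ for which
$\mathcal D_R(\vp)>\gamma R/2$ for some $R$. By Markov's inequality, the
proportion removed is $O(\sum_RR^{-\beta}\log^3R)=O(\vp_1^{2\beta})$. Let
$\mathcal E$ be the union of the remaining sets, where $\vp_1$ runs over the small
negative powers of two. It has density one at zero.

Let $\vp\in\mathcal E$ and $V=\max(E,\widetilde H)$, and consider a window of size
$R>\vp^{-3}$. If it is radial, then $\Delta_JE\leq-\gamma R/2$. If not, then
$E(\delta N)\leq5R^2\leq V(0)-R$ by \eqref{eq:oscE}. Similarly, by
Lemma~\ref{le:H}, either $\Delta_J\widetilde H\leq-R/C_1$ or
$\widetilde H(\delta N)\leq3R^2/4\leq V(0)-R$. In all cases
\[
\Delta_JV\leq-\min(\gamma/2,1/C_1)\,R.
\]
Since $V\geq0$, only finitely many such windows can follow one another. Then
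\eqref{eq:basin} applies. Stability was proved in Lemma~\ref{le:local}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
For $g:\R\to\R$ and an integer $q\geq2$, let
\begin{equation}\label{eq:G}
G(x,v)=\frac1q\sum_{j=0}^{q-1}\int_{-1/2}^{1/2}
\big(g(x+(j+s)v)-g(x+jv)\big)\,ds .
\end{equation}
This is the mean error of the midpoint rule with step $v$. The next lemma, proved
in the Appendix, says that for most steps it is smaller than the trivial bound by
a factor of about $q^{-1/2}$.

\begin{lemma}\label{le:quad}
Suppose that $|g(x)-g(x')|\leq\Lambda|x-x'|^{1/2}$ on $\R$. For all $x\in\R$ and
$h_1>0$,
\[
\int_{-h_1}^{h_1}\sup_{|x'-x|\leq qh_1}|G(x',v)|^2\,dv
=O\big(\Lambda^2h_1^2q^{-1}\log^4q\big),
\]
with an absolute constant.
\end{lemma}

\medskip\noindent\emph{Step 1. Reduction to four monotone arcs.}
Consider a radial window. By Lemma~\ref{le:window}$(d)$, the half-turns with
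$|t_m-t_*|\leq N^{1/2}$ contribute to $\sum|D_m|$ at most
\[
O(h^{1-\alpha}N^{1/4-\alpha/2})=O\big(\vp^{2/3}R\,(hN^{1/2})^{-\beta}\big)
=O(R^{1-\beta}).
\]
The others form at most two intervals. On these, $1/r=O(h^{-1}N^{-1/2})$, so
$Q=O(hN^{-1/2})$ and $\nu=O(1/N)$. We have
$\dot P=\nu Q-\vp^2\sigma(u)\cos\psi$ and $\sigma(u)\cos\psi\geq0$. Hence
$\dot P=O(\vp^2)$ and, on each interval, $P$ is non increasing up to an error
$O(hN^{-1/2})=O(h^{1/2})$. Each interval therefore splits into three consecutive
groups of half-turns, possibly empty, on which respectively
\[
P\geq h^{5/6},\qquad |P|\leq3h^{5/6},\qquad P\leq-h^{5/6}.
\]
Since $Q^2=O(\vp^2h)$, \eqref{eq:oscE} gives, for any $b\in[E(0),E(0)+1]$,
\begin{equation}\label{eq:P2}
P^2=2\vp^2\big(b-\Phi(r)\big)+O(\vp^2h^{5/6}N^{1/3}).
\end{equation}
On the middle group this forces $r\asymp R^2$. By \eqref{eq:Dm}, that group
contributes $O(NR^{-1-2\alpha}h^{5/4})=O(R^{11/12})$, and $11/12\leq1-\beta$.

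There remain at most four arcs on which $|P|\geq h^{5/6}$, so that $r$ is strictly
monotone. On them the error in \eqref{eq:P2} is small compared with $P^2$, and
\begin{equation}\label{eq:vb}
\pi|P|=v_b(r)+O(\vp^2N^{1/3}),\qquad v_b(x)=\pi\vp\sqrt{2(b-\Phi(x))}.
\end{equation}

\medskip\noindent\emph{Step 2. Comparison with a line integral.}
Fix an arc and a power of two $\xi$, and consider the half-turns of the arc with
$r_m\in[\xi,2\xi)$. They are consecutive, and there are $O(\xi/h)$ of them by
Lemma~\ref{le:window}$(a)$. Only values with $hN^{1/2}=O(\xi)$ and $\xi=O(R^2)$
occur. Let $g$ be equal to $S$ on $[\xi/2,3\xi]$, extended continuously by
constants. It satisfies the hypothesis of Lemma~\ref{le:quad} with
$\Lambda\asymp\xi^{-\alpha-1/2}$. Take
\[
q=\big\lceil R(\vp_1\xi)^{-1/3}\big\rceil .
\]
Then $N^{1/3}=O(q)$, $q=O(N^{1/2})$ and $1=O(\vp q)$.

Group these half-turns into blocks of $q$. Fewer than $q$ are left over, and they
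contribute $O(q\Lambda h^{3/2})=O(\Lambda\xi\vp q)$. On a block with first index
$m$, put $\psi=(m+s)\pi$ and $v=\pi P_m$. By Step~1 and \eqref{eq:polar},
\[
\frac{dr}{ds}=v+O(\vp^2q),\qquad r=r_m+vs+O(\vp^2q^2).
\]
The H\"older bound on $g$ then gives
\[
\sum_{j=0}^{q-1}D_{m+j}=qv\,G(r_m,v)+O(\Lambda h\vp q^2).
\]
These error terms add up to $O(\Lambda\xi\vp q)$.

Let $h_1$ be a constant multiple of $\vp_1R$ which bounds $|v|$, $|dr/ds|$ and
$v_b$. For $x\in[\xi/2,3\xi]$ and $0\leq y\leq h_1^2/(2\pi^2)$, define
\[
F(x,y)=\max_\pm\sup_{|x'-x|\leq qh_1}\big|G\big(x',\pm\pi\sqrt{2y}\big)\big|,
\]
and let $F=0$ elsewhere. The function $F$ depends neither on the window nor on
$\vp\in[\vp_1,2\vp_1]$. Lemma~\ref{le:quad} gives
\begin{equation}\label{eq:F}
\|F\|_{L^2(\R^2)}^2=O\big(\Lambda^2\xi h^3q^{-1}\log^4R\big).
\end{equation}

As $\vp^2q=O(h^{1/2})$, the radius sweeps during the block a subinterval of
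$[\xi/2,3\xi]$ of length $\asymp q|v|$. For $x$ in this subinterval,
\eqref{eq:vb} gives $v_b(x)=|v|+O(\vp^2q)$. Moreover
$|G(x',v)-G(x',v')|\leq2\Lambda(q|v-v'|)^{1/2}$. Hence
\[
|G(r_m,v)|\leq F\big(x,\vp^2(b-\Phi(x))\big)+O(\Lambda\vp q).
\]
The subintervals of different blocks do not overlap. We integrate in $x$, sum over
the blocks and average over $b\in[E(0),E(0)+1]$. This gives
\begin{equation}\label{eq:max}
\sum_{r_m\in[\xi,2\xi)}D_m=O\big(\Lambda\xi\vp q+\mathcal M_\xi(\vp^2)\big),
\qquad
\mathcal M_\xi(\mu)=\sup_{b\in\R}\frac1\mu\iint_{\Gamma(\mu,b)}F,
\end{equation}
where $\Gamma(\mu,b)$ is the tube
\[
\Gamma(\mu,b)=\{(x,y):\ \xi/2\leq x\leq3\xi,\ \ b\leq y/\mu+\Phi(x)\leq b+1\}.
\]

\medskip\noindent\emph{Step 3. The maximal estimate.}
We argue as in \cite{Cordoba}. Let $\mu,\mu'\in[\vp_1^2,4\vp_1^2]$. The tubes have
vertical thickness $O(\vp_1^2)$, and $\Phi'\geq1/2$ on $[\xi/2,3\xi]$. So, for all
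$b,b'$,
\[
|\Gamma(\mu,b)\cap\Gamma(\mu',b')|
=O\Big(\vp_1^2\min\Big(\xi,\frac{\vp_1^2}{|\mu-\mu'|}\Big)\Big).
\]
The integral in \eqref{eq:max} is continuous in $(\mu,b)$. Hence
$\mathcal M_\xi$ is measurable, and some measurable $b(\mu)$ realises at least
half of the supremum. Applying the Cauchy--Schwarz inequality and expanding the
square, we get
\[
\int\mathcal M_\xi\,d\mu\leq2\|F\|_{L^2}
\Big\|\int\mathbf 1_{\Gamma(\mu,b(\mu))}\frac{d\mu}\mu\Big\|_{L^2}
=O\big(\|F\|_{L^2}\,\vp_1\log^{1/2}R\big).
\]
By \eqref{eq:F}, the mean of $\mathcal M_\xi(\vp^2)$ over $[\vp_1,2\vp_1]$ is
therefore $O(\Lambda\xi^{1/2}h^{3/2}q^{-1/2}\vp_1^{-1}\log^3R)$. Our choice of $q$
gives
\[
\Lambda\xi^{1/2}h^{3/2}q^{-1/2}\vp_1^{-1}\asymp\Lambda\xi\vp_1q
\asymp\vp_1^{2/3}R\,\xi^{1/6-\alpha}\leq R\,\xi^{-\beta}.
\]
All the values of $\xi$ that occur are at least $R$, so
$\sum_\xi\xi^{-\beta}=O(R^{-\beta})$. We may thus take for $\mathcal D_R(\vp)$ a
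constant multiple of $R^{1-\beta}+\sum_\xi\mathcal M_\xi(\vp^2)$. This proves
Proposition~\ref{prop:key}.\qed

\section{Proof of Theorem~\ref{th:neg}}
\subsection{Reduction to the construction of one ripple}
Let $\Omega$ be the set of $(a,c)\in\R\times\C$ with $a>0$ and $\re c\neq0$.

\begin{lemma}\label{le:nec}
For any saturation function, every stabilising linear feedback lies in $\Omega$.
\end{lemma}
\begin{proof}
If $a=0$, then $(x_1,x_2)=(e^{it},0)$ is a trajectory. If $\re c=0$, the
divergence $-\sigma'(u)\re c$ of the closed loop vanishes. The flow then preserves
volume, as one sees by mollifying $\sigma$, so the origin is not asymptotically
stable.

Suppose that $a\notin[0,\infty)$. Choose $\lambda\in\C$ with
$\re\lambda>0>\re(\lambda a)$ and set
$Y=\re(\lambda\bar ZW)-\im(\lambda a)\Sigma(u)$. By \eqref{eq:id},
\[
\dot Y=\re\lambda\,|W|^2-\re(\lambda a)\,u\sigma(u)+O(|W|+1).
\]
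For $0\leq s\leq2\pi$, \eqref{eq:rot} gives $|W(t+s)|=|W(t)|+O(1)$ and
$u(t+s)=\re(e^{is}Z(t))+O(|W(t)|+1)$. Hence, for some $C>0$,
\[
Y(t+2\pi)-Y(t)\geq C^{-1}\big(|W(t)|^2+|Z(t)|\big)-C.
\]
The right-hand side is positive outside a closed ball $\mathcal B$ centred at the
origin. As $Y$ is unbounded above, we can start a trajectory where
$Y>\max_{\mathcal B}Y$. It lies outside $\mathcal B$ at all times $2\pi j$,
$j\geq0$.
\end{proof}

\begin{proposition}\label{prop:ripple}
Let $\mathcal C\subset\Omega$ be compact and $M_0>0$. There are
$\kappa,\delta,C>0$ with the following property. Let $\sigma_0\in\cS_1$ have limit
$1$ and satisfy $|\sigma_0|\leq M_0$, and let $(a_0,c_0)\in\mathcal C$. For all
sufficiently large $h$ and all $n\in[h^{1/2},\delta h]$, there is an odd
$C^\infty$ function $\rho$ such that
\begin{description}
\item[$(a)$] $\rho$ is supported in $\{hn/2\leq|\xi|\leq2hn\}$ and
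$|\rho^{(j)}|\leq B_j\kappa n^{-1/2}h^{-j}$ for $j\geq0$, where $B_j$ depends only
on $j$;
\item[$(b)$] for every $(a,c)\in\mathcal C$ with $|a-a_0|\leq\delta h/n^2$, the
system \eqref{eq:ZW} with $\sigma=\sigma_0+\rho$ has a non trivial periodic
trajectory along which $|u|\leq Ch^2$.
\end{description}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $M_0=\sup|\sigma_0|+1$ and assume, as we may, that $\eta$ is small. We apply
Proposition~\ref{prop:ripple} repeatedly, each time to the function obtained at
the previous step, which is still in $\cS_1$. At step $l\geq1$ we take $h$ so
large that the new ripple $\rho_l$ has $C^k$ norm at most $2^{-l}\eta$. We also
require its support to lie beyond $1/\eta$, beyond the earlier supports and beyond
the earlier bounds $Ch^2$. Then $\sigma=\sigma_0+\sum\rho_l$ is a saturation
function, and it retains all the periodic trajectories constructed along the way.
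It remains to choose the data of the steps.

For $(i)$, enumerate the positive rationals $\vp_l$. At step $l$, take
$(a_0,c_0)=(\vp_l^2,\vp_l)$, a compact neighbourhood $\mathcal C$ of this point in
$\Omega$, and $n=\delta h$. We obtain periodic trajectories for all $\vp$ near
$\vp_l$. The function $|\xi|^{1/4}|\rho_l(\xi)|$ is bounded independently of $h$.
So it is at most $\log|\xi|$ on its support if $h$ is large.

For $(ii)$, write $\Omega$ as a union of compact sets $\mathcal C_j$, $j\geq1$,
with constants $\kappa_j,\delta_j$. Let $\ell_j=\max(1,j\kappa_j)^3$. Cover
$\mathcal C_j$ by finitely many sets $\{|a-a_0|\leq\delta_j/\ell_j^2\}$ with
$(a_0,c_0)\in\mathcal C_j$, and devote one step to each, with
$n=\ell_jh^{1/2}$. The corresponding ripples satisfy
\[
|\xi|^{1/6}|\rho(\xi)|\leq2B_0\kappa_j(h/n^2)^{1/6}\leq2B_0/j .
\]
Thus $\sigma-\sigma_0=o(\xi^{-1/6})$, and every feedback in $\Omega$ produces a
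non trivial periodic trajectory. Lemma~\ref{le:nec} excludes the other feedbacks.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ripple}}
We take $\kappa$ large and $\delta=\kappa^{-3}$. The constants in $O(\cdot)$
depend only on $\mathcal C$ and $M_0$, and in particular not on $\kappa$. All
estimates hold for $h$ large, depending on $\kappa$ and $\sigma_0$. The symbol
$o(1)$ refers to $h\to\infty$ with $\kappa$ and $\sigma_0$ fixed, uniformly in the
other parameters.

\medskip\noindent\emph{Step 1. The ripple.}
Fix a smooth $\chi\geq0$ supported in $[1,2]$ with $\int\chi=1$. On $[0,12n]$, the
function $r^0(t)=ht-a_0t^2/\pi$ has derivative $h(1+O(\delta))$. Let
$\tau=\tau(\xi)$ be its inverse. For $0\leq\xi\leq3hn$ set
\[
\rho(\xi)=\frac\kappa n\sqrt{\pi\tau}\;\chi\Big(\frac\tau n\Big)
\sin\Big(2\tau+\frac\pi4\Big),
\]
and extend $\rho$ by zero and by oddness. Then $(a)$ holds.

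Let $S_\rho$ be defined by \eqref{eq:S} with $\rho$ in place of $\sigma$. It
vanishes for $r\leq hn/2$, and we claim that
\begin{equation}\label{eq:Srho}
S_\rho(r)=\begin{cases}
\dfrac\kappa n\Big(\chi\Big(\dfrac{\tau(r)}n\Big)\sin2\tau(r)+O(\delta)\Big),
& hn/2\leq r\leq3hn,\\[6pt]
O(\kappa n^{-4}),& r\geq3hn.
\end{cases}
\end{equation}
Indeed, $\tau/n$ is a smooth function of $\xi/(hn)$, with uniform bounds on its
derivatives. In the first range, the integrand in \eqref{eq:S} is supported in
$\{\cos s\geq1/6\}$. There the phase $2\tau(r\cos s)$ has the single critical
point $s=0$, with second derivative $-2r\tau'(r)=-2\tau(r)(1+O(\delta))$. The
stationary phase formula \cite[Theorem~7.7.5]{Hormander}, with large parameter
$n$, multiplies the amplitude at $s=0$ by $(\pi/(r\tau'(r)))^{1/2}$ and shifts the
phase by $-\pi/4$. Its remainder is $O(\kappa n^{-2})$. This gives the first line.
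The second follows from formula \eqref{eq:Abel} in the Appendix by repeated
integration by parts in the variable $\tau/n$.

Let $\sigma=\sigma_0+\rho$. Then $|\sigma|\leq M_0+1$. Since $n\geq h^{1/2}$, the
hypothesis of Lemma~\ref{le:S} holds with $\alpha=1/6$ and some $M$ independent of
$h$ and $n$. Since $\sigma_0\in\cS_1$, we also have
\begin{equation}\label{eq:S0}
|S(r)-2/\pi-S_\rho(r)|\leq C(\sigma_0)/r .
\end{equation}

\medskip\noindent\emph{Step 2. A four-parameter family of arcs.}
Fix $(a,c)$ as in $(b)$, and choose $T_0\in\frac\pi2+\pi\mathbb Z$ with
$|T_0-\frac{\pi h}{2a}|\leq\pi$. We consider on $[-T,T]$ the trajectory with
\[
Z(0)=iph\,e^{i\phi},\qquad W(0)=(h+\zeta)e^{i\phi},
\]
where the real parameters range over the box
\begin{equation}\label{eq:box}
|T-T_0|\leq\tfrac12,\qquad|\zeta|\leq\kappa^2,\qquad
|\phi|\leq\tfrac\pi4,\qquad|p|\leq p_0 .
\end{equation}
By \eqref{eq:rot} and \eqref{eq:H}, we have $W=O(h)$, $r=O(h^2)$ and
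$\dot H=O(h)$. Hence $L=-ph^2+O(h^2)$. For large $h$, these constants do not
depend on $p_0$. We can therefore fix $p_0=O(1)$ so that
\begin{equation}\label{eq:Lsign}
L=O(h^2)\text{ on the whole box},\qquad \mp L\geq h^2\text{ when }p=\pm p_0 .
\end{equation}
We shall find parameters for which the states at times $T$ and $-T$ agree.

\medskip\noindent\emph{Step 3. Estimates for positive times.}
In the frame \eqref{eq:rot},
\begin{equation}\label{eq:Taylor}
z(t)=iph+(h+\zeta)t+O(t+t^2).
\end{equation}
Let $T'\leq T$ be maximal such that $r(t)\geq ht/4$ on $[0,T']$. By
\eqref{eq:Taylor}, $T'\geq h^{1/2}$. For a suitable $t_0=O(1)$,
Subsection~\ref{ss:half} applies on $[t_0,T']$. There $Q=O(h/t)$ and
$\nu=O(t^{-2})$ by \eqref{eq:Lsign}. The terms of $e_m$ containing $M$ sum to
$o(1)$, so $\sum e_m=O(1)$.

The argument $\theta=\psi-t-\phi$ of $z$ satisfies $\dot\theta=\nu$. By
\eqref{eq:Taylor}, we can choose its branch so that
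$\theta(h^{1/2})=O(h^{-1/2})$. Thus
\begin{equation}\label{eq:theta}
\theta=O(t^{-1}+h^{-1/2}),\qquad\sum\theta_m^2=O(1).
\end{equation}
As $\dot w=-a\sigma(u)e^{-i\psi}e^{i\theta}$, \eqref{eq:h1} gives
$\Delta_{I_m}\re w=-a\pi S(r_m)+O(e_m+\theta_m^2)$. There are $t/\pi+O(1)$
half-turns before time $t$. With \eqref{eq:S0}, we obtain on $[0,T']$
\begin{equation}\label{eq:w}
\re w(t)=h+\zeta-\frac{2a}\pi t-a\pi\sum_{t_m\leq t}S_\rho(r_m)+O(1).
\end{equation}
By \eqref{eq:Srho}, $\sum|S_\rho(r_m)|=O(\kappa)$. Integrating $\dot z=w+O(1)$
gives $\re z=ht-at^2/\pi+O(\kappa^2t)\geq ht/3$. Hence $T'=T$. For $t\geq n/4$,
\eqref{eq:theta} also gives
\begin{equation}\label{eq:rz}
r=\frac{\re z}{\cos\theta}=\re z+O(h/t+t).
\end{equation}

We now evaluate the sum in \eqref{eq:w}. If $hn/2\leq r(t)\leq3hn$, then
$n/4\leq t\leq12n$. On this time interval,
\[
r(t)=r^0(t)+O\big(|a-a_0|n^2+\kappa^2n+h/n\big)=r^0(t)+O(\kappa^2\delta h).
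\]
Moreover $t_m=m\pi-\phi+o(1)$ there. Since $\kappa^2\delta=1/\kappa$, the
half-turns in the first range of \eqref{eq:Srho} satisfy
\[
\tau(r_m)=m\pi-\phi+O(1/\kappa),\qquad \sin2\tau(r_m)=-\sin2\phi+O(1/\kappa).
\]
So all these peaks meet the ripple at nearly the same phase. Using
$\frac\pi n\sum\chi(m\pi/n)=1+o(1)$, we find
\[
\pi\sum_{t_m\leq t}S_\rho(r_m)=-\kappa\sin2\phi+O(1)
\qquad\text{for }12n\leq t\leq T.
\]
Insert this in \eqref{eq:w} and integrate. The interval $[0,12n]$ causes an error
$O(\kappa n)=O(h)$. Using \eqref{eq:theta}, \eqref{eq:rz} and $Q(T)=O(1)$, we
obtain the following formulas with the upper sign:
\begin{equation}\label{eq:ends}
\begin{aligned}
r(\pm T)&=(h+\zeta)T-aT^2/\pi\pm a\kappa T\sin2\phi+O(h),\\
Z(\pm T)&=\pm r(\pm T)\,e^{i(\phi\pm T+o(1))},\\
P(\pm T)&=\pm\zeta+O(\kappa).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4. Closing the trajectory.}
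The curve $t\mapsto(-\overline{Z(-t)},\overline{W(-t)})$ solves \eqref{eq:ZW} with
$c$ replaced by $-\bar c$. Its initial value has the parameters
$(\zeta,-\phi,p)$. Step~3 used only a bound on $|c|$, so it applies to this curve.
It gives \eqref{eq:ends} with the lower sign, and $\sum e_m=O(1)$ for negative
times.

Consider the following four continuous functions on the box \eqref{eq:box}, where
$\arg$ is the principal argument:
\begin{align*}
f_1&=\arg\big(Z(T)/Z(-T)\big)=2(T-T_0)+o(1),\\
f_2&=P(T)-P(-T)=2\zeta+O(\kappa),\\
f_3&=r(T)-r(-T)=\pi\kappa h\sin2\phi+O(h),\\
f_4&=\frac{H(T)-H(-T)}{c_1}=-\pi\sum_m\frac{S(r_m)}{r_m}L_m+O(h).
\end{align*}
The last expansion comes from \eqref{eq:h3}. For $\kappa$ large, $f_1$, $f_2$ and
$f_3$ have the sign $\pm$ on the faces $T=T_0\pm\frac12$, $\zeta=\pm\kappa^2$ and
$\phi=\pm\frac\pi4$, respectively. We have $S(r_m)\geq1/2$ and
$r_m=O(h|t_m|)$. By \eqref{eq:Lsign}, $\pm f_4$ is therefore at least a positive
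multiple of $h\log h$ on the face $p=\pm p_0$.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from a
box of $\R^d$ to $\R^d$ has a zero if, for each $j$, its $j$th component has
opposite signs on the $j$th pair of opposite faces. So $f_1,\dots,f_4$ have a
common zero. At this zero, each of $Z$, $P$ and $H$ takes the same value at $T$
and at $-T$. Writing $Q_\pm=Q(\pm T)$, we get from \eqref{eq:H}
\[
(Q_+-Q_-)\Big(r(T)+\frac{a+c_2}{2a}(Q_++Q_-)\Big)=0 .
\]
Since $r(T)\asymp h^2$ and $Q_\pm=O(1)$, it follows that $Q_+=Q_-$. The trajectory
is thus $2T$-periodic. It is not constant, and $|u|\leq r=O(h^2)$ along it. This
proves Proposition~\ref{prop:ripple}.\qed

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{le:S}]
Both statements hold without error term if $\sigma$ is constant on $(0,\infty)$.
By linearity we may replace $\sigma$ by $\rho=\sigma-1$, and $S$ by
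\begin{equation}\label{eq:Abel}
S_\rho(r)=\frac2\pi\int_0^\infty\rho(\xi)k_r(\xi)\,d\xi,\qquad
k_r(\xi)=\frac{\xi\,\mathbf 1_{\{\xi<r\}}}{r\sqrt{r^2-\xi^2}} .
\end{equation}

$(a)$ As $S_\rho(r)=O(Mr^{-\alpha})$, we may assume $r'\leq2r$. The functions
$k_r$ and $k_{r'}$ are probability densities, and $k_{r'}\leq k_r$ on $(0,r)$.
Hence
\[
\|k_r-k_{r'}\|_{L^1}=2\int_r^{r'}k_{r'}=2\sqrt{1-r^2/r'^2}
=O\big(r^{-1/2}(r'-r)^{1/2}\big).
\]
This handles $\xi\geq r/2$, where $\rho=O(Mr^{-\alpha})$. On $(0,r/2)$, use
$k_r-k_{r'}=O((r'-r)/r^2)$ and $\int_0^r|\rho|=O(Mr^{1-\alpha})$.

$(b)$ By symmetry and conjugation, it suffices to compare the integrals of
$\rho(\varrho(s)\cos s)e^{is}$ and of $\rho(r\cos s)e^{is}$ over $[0,\pi/2]$. An
interval $[0,O(\eta)]$ contributes $O(Mr^{-\alpha}\eta)$ to each of them. For
$s\geq10\eta$, we have $|\varrho(s)/r-1|\leq\eta s\leq(1-\cos s)/4$. So the
equation
\[
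r\cos\tilde s=\varrho(s)\cos s
\]
defines a $C^1$ function $\tilde s(s)\in(0,\pi/2]$, with $\tilde s\asymp s$ and
$\tilde s(\pi/2)=\pi/2$. It gives $\tilde s=s+O(\eta)$ and, after
differentiation, $\tilde s'\sin\tilde s=\sin s+O(\eta)$. Therefore
$e^{is}=e^{i\tilde s}\tilde s'+O(\eta/s)$. The change of variable
$s\mapsto\tilde s$ turns the first integral into the second, up to
\[
O\Big(Mr^{-\alpha}\eta\Big(1+\int_{10\eta}^{\pi/2}\frac{ds}{s\cos^\alpha s}
\Big)\Big)=O\big(Mr^{-\alpha}\eta\log(1/\eta)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:quad}]
By translation and scaling, take $x=0$, $\Lambda=1$ and $h_1=1/(8q)$. The required
bound becomes $O(q^{-3}\log^4q)$. Only the values of $g$ on $[-1/4,1/4]$ are
involved, so by reflection we may assume that $g$ is $1$-periodic. Let $\hat g_k$
be its Fourier coefficients. Parseval's identity for $g(\cdot+1/(4K))-g$ gives
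$\sum_{K\leq|k|<2K}|\hat g_k|^2=O(1/K)$. Hence
\begin{equation}\label{eq:Bern}
\sum_{|k|\leq q^2}|k||\hat g_k|^2=O(\log q).
\end{equation}
The Fourier sum of order $K$ of a $\frac12$-H\"older function approximates it
uniformly within $O(K^{-1/2}\log K)$ \cite[Chapter~II, \S10]{Zygmund}. Take
$K=q^2$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. Summing the
geometric series in \eqref{eq:G}, we get
\[
\sup_{x'}|G(x',v)|=O\Big(\frac{\log q}q
+\sum_{0<|k|\leq q^2}|\hat g_k|\varphi(kv)\Big),\qquad
\varphi(y)=\min(1,|y|)\min\Big(1,\frac1{q\|y\|}\Big).
\]
The first term contributes $O(q^{-3}\log^2q)$ to the integral.

We have $\varphi\leq1/q$ on $[-\frac12,\frac12]$, and the integral of $\varphi$
over any unit interval is $O(q^{-1}\log q)$. So, for every $k$,
\begin{equation}\label{eq:phi1}
\int_{-h_1}^{h_1}\varphi(kv)\,dv=O(q^{-2}\log q).
\end{equation}
Now fix $0<|v|\leq h_1$ and an integer $1\leq j\leq q$, and consider the $k$ with
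$\big||kv|-j\big|\leq1/2$. They satisfy $1/|k|\leq2|v|/j$. The points $kv$ have
spacing $|v|\leq1/q$, so the corresponding values $\varphi(kv)$ sum to
$O(\log q/(q|v|))$. Summing over $j$ and adding the terms with $|kv|\leq1/2$, we
obtain
\begin{equation}\label{eq:phi2}
\sum_{0<|k|\leq q^2}\frac{\varphi(kv)}{|k|}=O(q^{-1}\log^2q).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\Big(\sum|\hat g_k|\varphi(kv)\Big)^2\leq
\sum\frac{\varphi(kv)}{|k|}\cdot\sum|k||\hat g_k|^2\varphi(kv).
\]
Integrating in $v$ and using \eqref{eq:Bern}, \eqref{eq:phi1} and \eqref{eq:phi2}
gives the bound $O(q^{-3}\log^4q)$.
\end{proof}

\end{document}
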